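# SPLITTING AND SHARP DISTORTION OF CONVEX SET-VALUED MAPS FOR THE MINKOWSKI DIFFERENCE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of a cone-convex function and a set-valued map with convex graph is $ml$-type convex, that is, convex for the set order defined by the Minkowski difference. This paper studies the converse for compact-valued maps. On a bounded convex domain, every $ml$-type convex map splits in this way if and only if the domain or the image space has dimension at most one. For maps into $\mathbb R^d$, there is always a map with convex graph whose values agree with the given ones up to translations and a factor $d$. Our main result is that the factor $d$ is optimal, even for continuous, strictly $ml$-type convex, polytope-valued maps on one fixed five-dimensional compact convex set. For maps into an infinite-dimensional Banach space, there may be no finite factor. As an application, we obtain an extremal property of the difference body.

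**Keywords.** Convex graph; Difference body; Generalized convexity; Minkowski difference; Set optimization.

## 1. INTRODUCTION

In set optimization, the values of the objective map are compared as sets, and each way of comparing them produces its own notion of convexity. For the lower set less relation of Kuroiwa [8], this notion is well understood: a map $F$ is convex for an ordering cone $C$ exactly when $x\mapsto F(x)+C$ has convex graph; see [9].

Karaman et al. [6] used the Minkowski difference to define the relation $\preceq_C^{ml}$, which is a partial order on bounded sets. Its solution sets were examined by Khushboo and Lalitha [7] and by Sharma and Khushboo [13]. Kapoor, Ahmad and Sharma [5] formulated $ml$-type $C$-convexity and several variants in order to study path connectedness. Their condition requires $F(tx_1+(1-t)x_2)$ to contain a translate of $tF(x_1)+(1-t)F(x_2)$ by a vector of $-C$. This vector may be chosen separately for each triple $(x_1,x_2,t)$.

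The obvious way to satisfy the condition is to take $F=f+G$, where $f$ is a $C$-convex function and $G$ has convex graph. The $ml$-type convex examples in [5] have this form. This suggests the following question.

*Is $ml$-type convexity just convexity of the graph after each value has been translated? If not, how far from it can it be?*

We measure the distance by the *distortion* $\kappa(F)$. It is the infimum of all $\kappa\ge1$ for which there is a map $G$ with convex graph such that each $G(x)$ contains a translate of $F(x)$ and lies in a translate of $\kappa F(x)$. Let $\kappa_C(n,d)$ be the supremum of $\kappa(F)$ over compact-valued $ml$-type $C$-convex maps from convex subsets of $\mathbb R^n$ to $\mathbb R^d$. For every closed convex pointed cone $C$ with nonempty interior, we prove

$$
\begin{array}{ll}
\kappa_C(n,d)=1 & \text{if } n=1 \text{ or } d=1,\\[2pt]
24/23\le \kappa_C(n,d)\le d & \text{if } n\in\{2,3\},\ d\ge2,\\[2pt]
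(d+1)/2\le\kappa_C(n,d)\le d & \text{if } n=4,\\[2pt]
\kappa_C(n,d)=d & \text{if } n\ge5 .
\end{array}\tag{1.1}
$$

To our knowledge, the question has not been considered before. The upper bound follows quickly from the classical Minkowski–Radon inequality [12], applied to the difference body. The main work lies in the matching lower bound. We use Følner sets [3] in a group of triangular matrices to find finitely many translative inclusions that cannot be realized simultaneously with a prescribed factor below $d$. We then show that every finite system of strict translative inclusions between polytopes can be built into one $ml$-type convex map.

The closest earlier results are in neighbouring areas. The convex order of probability measures has lattice properties on the line which fail in the plane (see Müller and Scarsini [10]), and this contrast underlies Section 3. The difference body was characterized by Gardner, Hug and Weil [4] through projection covariance, and in [1, 2] through volume inequalities combined with covariance or additivity. The extremal property obtained here assumes none of these.

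Section 2 fixes the notation. Section 3 determines when exact splitting holds. Section 4 proves the distortion bounds. Section 5 gives the application to operators on convex sets, and Section 6 lists what remains open.

## 2. PRELIMINARIES

Let $X$ and $Y\neq\{0\}$ be real normed spaces, and let $S\subseteq X$ be nonempty and convex. Throughout, $C\subseteq Y$ is a closed convex pointed cone with $\operatorname{int}C\ne\emptyset$, and $C^*$ is its dual cone. All set-valued maps have nonempty values. The Euclidean norm is denoted by $|\cdot|$.

The Minkowski difference of $A,B\subseteq Y$ is $A\dot-B:=\{y: y+B\subseteq A\}$, whereas $A-B:=A+(-B)$. Following [6],

$$A\preceq_C^{ml}B\iff (A\dot-B)\cap(-C)\ne\emptyset,$$

and $\prec_C^{ml}$ is defined with $\operatorname{int}C$ in place of $C$. We write $B\sqsubseteq A$ if $A$ contains a translate of $B$. This relation is transitive and is preserved by Minkowski sums and linear maps.

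Given $x_1,x_2\in S$ and $t\in[0,1]$, we put

$$\bar x:=tx_1+(1-t)x_2,\qquad \xi:=x_1-x_2,\qquad \tau:=t(1-t),$$

and $\overline H:=tH(x_1)+(1-t)H(x_2)$ for any single-valued or set-valued map $H$. Every quadratic form $q$ satisfies

$$\overline q-q(\bar x)=\tau q(\xi).\tag{2.1}$$

A function $f$ is $C$-convex if always $\overline f-f(\bar x)\in C$. A map $G$ has convex graph if and only if always $\overline G\subseteq G(\bar x)$.

**Definition 2.1.** [5] A map $F:S\rightrightarrows Y$ is called

(a) *$ml$-type $C$-convex* if $F(\bar x)\preceq_C^{ml}\overline F$ for all $x_1,x_2,t$, that is, $\overline F-c\subseteq F(\bar x)$ for some $c\in C$;

(b) *strictly $ml$-type $C$-convex* if $F(\bar x)\prec_C^{ml}\overline F$ whenever $x_1\ne x_2$ and $0<t<1$.

**Remark 2.1.** A nonempty bounded set contains no nontrivial translate of itself. Taking $x_1=x_2$ in (a) therefore shows that bounded values of an $ml$-type $C$-convex map are convex.

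In [5] there is also a blanket assumption that $F(x)\dot-F(y)\neq\emptyset$ for all $x,y$. By the same observation, it forces bounded values to be translates of one set, which excludes [5, Example 3.1]. We do not impose it.

**Definition 2.2.** Let $F:S\rightrightarrows Y$.

(a) $F$ *splits* if $F=f+G$, where $f:S\to Y$ is $C$-convex and $G$ has convex graph.

(b) The *distortion* $\kappa(F)\in[1,\infty]$ is the infimum of all $\kappa\geq1$ for which some $G:S\rightrightarrows Y$ with convex graph satisfies

$$F(x)\sqsubseteq G(x)\sqsubseteq\kappa F(x)\quad\text{for all }x\in S.\tag{2.2}$$

A map that splits has distortion $1$. For every function $f$, scalar $\lambda>0$, linear map $P$ on $Y$ and affine map $a$ into $S$, the definition gives

$$\kappa(f+\lambda F)=\kappa(F),\qquad \kappa(P\circ F\circ a)\le\kappa(F).\tag{2.3}$$

The next notion allows us to construct examples without reference to $C$.

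**Definition 2.3.** Let $S\subseteq\mathbb R^n$. A map $F:S\rightrightarrows Y$ has *quadratic drift* if there is $L\geq0$ such that, for all $x_1,x_2,t$, some $v\in Y$ satisfies

$$\overline F+v\subseteq F(\bar x),\qquad \|v\|\le L\tau|\xi|^2 .$$

**Lemma 2.1.** *If $F$ has quadratic drift, then for some $c_0\in\operatorname{int}C$ the map $\widetilde F(x):=F(x)+|x|^2c_0$ is both $ml$-type $C$-convex and strictly $ml$-type $C$-convex.*

*Proof.* Choose $c_0$ so that the closed ball of radius $L$ about $c_0$ lies in $\operatorname{int}C$. Put $c:=\tau|\xi|^2c_0-v$. Then $c\in\operatorname{int}C$ if $\tau|\xi|^2>0$, and $c=0$ otherwise. By (2.1),

$$t\widetilde F(x_1)+(1-t)\widetilde F(x_2)-c=\overline F+v+|\bar x|^2c_0\subseteq\widetilde F(\bar x).\qquad\square$$

All probability measures below have finite support. For such a measure $\mu$ on $S$, put $G(\mu):=\sum_x\mu(\{x\})G(x)$. We write $\alpha\lhd\beta$ if there are random vectors $\mathsf x,\mathsf z$ with laws $\alpha,\beta$ such that $\mathbb E[\mathsf z\mid\mathsf x]=\mathsf x$. This is the usual convex order.

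**Lemma 2.2.** *If $G$ has convex graph and $\alpha\lhd\beta$, then $G(\beta)\subseteq G(\alpha)$.*

*Proof.* A point of $G(\beta)$ has the form $\mathbb E\,g(\mathsf z)$ for a selection $g$ of $G$. Convexity of the graph gives $\mathbb E[g(\mathsf z)\mid\mathsf x]\in G(\mathsf x)$. Now take expectations. $\square$

In $\mathbb R^d$, let $\Delta:=\operatorname{conv}\{0,e_1,\dots,e_d\}$, and put

$$\ell_0(y):=-(y_1+\dots+y_d),\qquad \ell_k(y):=y_k\quad(1\le k\le d).$$

Then $\sum_k\ell_k=0$, $\sum_k\max_\Delta(-\ell_k)=1$ and $\sum_k\max_\Delta\ell_k=d$. Hence, for nonempty $U$ and $a\geq0$,

$$U\sqsubseteq a\Delta\ \Longrightarrow\ \sum_{k=0}^d\sup_U(-\ell_k)\le a.\tag{2.4}$$

Let $w_k(U):=\sup_U\ell_k-\inf_U\ell_k$. Applying (2.4) to $U$ and $-U$ gives, for $a,b\geq0$,

$$U\sqsubseteq a\Delta,\ \ U\sqsubseteq-b\Delta\ \Longrightarrow\ \sum_{k=0}^dw_k(U)\le a+b.\tag{2.5}$$

## 3. SPLITTING OF $ml$-TYPE CONVEX SET-VALUED MAPS

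**Proposition 3.1.** *Let $F:S\rightrightarrows Y$ be $ml$-type $C$-convex with compact values. If $\dim Y=1$ or $\dim S\le1$, then $F$ splits.*

*Proof.* If $\dim Y=1$, we may take $Y=\mathbb R$, $C=\mathbb R_+$ and $F=[f,f+r]$. Definition 2.1 implies that $f$ is convex and $r$ is concave, so $G:=[0,r]$ has convex graph.

If $S$ is a point, Remark 2.1 applies. So let $S$ be an interval of $\mathbb R$, and fix $a<b$ in $S$. For $\{a,b\}\subseteq T\subseteq S$, call a function $f$ *admissible on $T$* if $f(a)=f(b)=0$ and

$$\overline f-f(\bar x)\in C,\qquad \overline F-\overline f\subseteq F(\bar x)-f(\bar x)\quad\text{whenever }x_1,x_2,\bar x\in T.\tag{3.1}$$

We need a function that is admissible on $S$.

First let $T=\{s_0<\dots<s_m\}$ be finite. For $0<k<m$, write $s_k=t_ks_{k-1}+(1-t_k)s_{k+1}$, and let $c_k\in C$ be the vector that Definition 2.1 provides for this triple. Solve

$$t_kf(s_{k-1})+(1-t_k)f(s_{k+1})-f(s_k)=c_k$$

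recursively, and subtract an affine function to get $f(a)=f(b)=0$. The real functions

$$-l\circ f\quad(l\in C^*),\qquad x\mapsto\max_{F(x)}l-l(f(x))\quad(l\in Y^*)$$

satisfy the concavity inequality on consecutive triples of $T$. Their successive slopes are thus nonincreasing, so they satisfy it on all triples. Since $C$ and the values of $F$ are closed and convex, separation gives (3.1).

Next, let $x=\lambda a+(1-\lambda)b\in T\setminus\{a,b\}$, where $\lambda\in\mathbb R$. Choose points of $F-f$ over the two outer points among $a,b,x$. By (3.1), the affine function through these points is a selection of $F-f$ over all three. Therefore

$$f(x)\in K_x:=F(x)-\lambda F(a)-(1-\lambda)F(b).$$

This also holds for $x=a$ and $x=b$. The set $K_x$ is compact and does not depend on $T$.

For each finite $T$, the elements of $\prod_{x\in S}K_x$ that are admissible on $T$ thus form a nonempty closed set. These sets have the finite intersection property. By Tychonoff's theorem they have a common element, which is admissible on $S$. $\square$

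The next example shows that both dimension restrictions are sharp.

**Example 3.1.** For $W\ge9$, let $Q_W:=\{(p,q)\in\mathbb R^2:|p|+|q|\le\sqrt W\}$. On $Q_W$, put

$$b_0:=W,\qquad b_1:=W-p^2,\qquad b_2:=W-q^2,\qquad r_\pm:=\tfrac12\big(3W-(p\pm q)^2\big).$$

Then $r_++r_-=b_0+b_1+b_2$ and $0\le b_k\le r_\pm$. With the abbreviation $y_0:=r_+-y_1-y_2$, define

$$H(p,q):=\{y\in\mathbb R^2: 0\le y_k\le b_k\ \text{ for }k=0,1,2\}.$$

Since $b_k\le r_\pm$, each $y_k$ takes every value in $[0,b_k]$ on this set. Hence

$$w_k(H)=b_k,\qquad H\subseteq r_+\Delta,\qquad H\subseteq(b_1,b_2)-r_-\Delta.\tag{3.2}$$

The map $H$ has quadratic drift. Indeed, for $\xi=(p',q')$ we can choose $v$ with

$$0\le v_1\le\tau p'^2,\qquad 0\le v_2\le\tau q'^2,\qquad v_1+v_2=\tfrac12\tau(p'+q')^2,$$

and (2.1) gives $\overline H+v\subseteq H(\bar x)$.

We claim that

$$\kappa(H|_{Q_9})\ge\frac{3W-3}{3W-4}.\tag{3.3}$$

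Let $\alpha_+$ be uniform on $\pm(1,1)$, and let $\alpha_-$ be uniform on $\pm(1,-1)$. Let $\beta_1$ give mass $1/3$ to each of $(\pm\frac32,0)$ and mass $1/6$ to each of $(0,\pm3)$. Let $\beta_2$ be obtained from $\beta_1$ by exchanging the coordinates. The identity $(1,1)=\frac23(\frac32,0)+\frac13(0,3)$ and its reflections give $\alpha_\pm\lhd\beta_k$ for $k=1,2$.

Suppose that $G$ has convex graph and satisfies (2.2) for $H|_{Q_9}$. By Lemma 2.2, the set $U:=G(\beta_1)\cup G(\beta_2)$ lies in both $G(\alpha_+)$ and $G(\alpha_-)$. So (3.2) gives $U\sqsubseteq\pm\frac\kappa2(3W-4)\Delta$ for both signs. On the other hand,

$$w_0(U)\ge W,\qquad w_k(U)\ge\int b_k\,d\beta_k=W-\tfrac32\quad(k=1,2).$$

Now (2.5) yields (3.3). For $W=9$, the bound is $24/23$.

**Theorem 3.1.** *Let $S$ be bounded. The following statements are equivalent:*

(a) *every compact-valued $ml$-type $C$-convex map $S\rightrightarrows Y$ splits;*

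(b) *every such map has distortion $1$;*

(c) *$\dim S\le1$ or $\dim Y=1$.*

*Proof.* By Proposition 3.1, only (b)$\Rightarrow$(c) remains to be shown. Suppose that (c) fails. Choose an injective affine map $a:\mathbb R^2\to X$ with $a(Q_9)\subseteq S$. By the Hahn–Banach theorem, $a$ has a continuous affine left inverse $\pi$. Take $W\geq9$ with $\pi(S)\subseteq Q_W$.

Regard $\mathbb R^2$ as a subspace of $Y$, and apply Lemma 2.1 to $H$. Then $F:=\widetilde H\circ\pi$ is $ml$-type $C$-convex on $S$. By (2.3) and (3.3), $\kappa(F)>1$. $\square$

In (2.2), the translations are arbitrary. The following example explains this choice: if they are required to form a $C$-convex function, there is no uniform bound even in dimension two.

**Example 3.2.** Let $S=[-1,1]\times[-N,N]$ with $N>0$, let $C=\mathbb R_+^2$, and put

$$F(p,q):=\{y\in\mathbb R^2: y_1\ge(q+p)^2,\ y_2\ge(q-p)^2,\ y_1+y_2=2q^2+2\}.$$

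This is a segment with $w_1(F)=2-2p^2$. The map $F$ is $ml$-type $C$-convex: for $\xi=(p',q')$, take $c\in C$ with

$$c_1\le\tau(q'+p')^2,\qquad c_2\le\tau(q'-p')^2,\qquad c_1+c_2=2\tau q'^2.$$

Suppose that $F(x)\subseteq f(x)+G(x)\sqsubseteq\kappa F(x)$ on $S$, where $f$ is $C$-convex and $G$ has convex graph. We show that $\kappa\ge2N$.

A single-valued map with convex graph is affine. Applying this to $\ell_0\circ G$ shows that $f_1+f_2-2q^2$ is affine. As $f_1$ and $f_2$ are convex, $f_1$ is affine in $p$ for each $q$. Applying it to $G(\pm1,\cdot)$ shows that $f_1(\pm1,q)-q^2$ is affine in $q$. Hence $f_1-q^2-bpq$ is affine for some $b\in\mathbb R$, and convexity of $f_1$ forces $b=0$.

After moving an affine function into $G$, we have $f_1=q^2$. Then $G(p,q)$ contains a point with first coordinate $2pq+p^2$. Averaging over $\pm(1,N)$ and over $\pm(1,-N)$ gives $4N\le w_1(G(0,0))\le2\kappa$.

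## 4. DISTORTION OF $ml$-TYPE CONVEX SET-VALUED MAPS

We begin with the upper bound. The Minkowski–Radon inequality states that $-A\sqsubseteq dA$ for every nonempty compact convex set $A\subseteq\mathbb R^d$; see [12]. It gives $A+\frac1dA\sqsubseteq A-A\sqsubseteq A+dA$, that is,

$$A\sqsubseteq\tfrac d{d+1}(A-A)\sqsubseteq dA.\tag{4.1}$$

**Proposition 4.1.** *If $F:S\rightrightarrows\mathbb R^d$ is $ml$-type $C$-convex with compact values, then $\kappa(F)\le d$.*

*Proof.* The inclusion $\overline F-c\subseteq F(\bar x)$ implies $\overline F-\overline F\subseteq F(\bar x)-F(\bar x)$. So $G:=\frac d{d+1}(F-F)$ has convex graph, and (4.1) gives (2.2) with $\kappa=d$. $\square$

For the lower bound, we first find a finite obstruction that involves no set-valued map.

**Definition 4.1.** A *diagram* in $\mathbb R^d$ consists of a nonempty finite bipartite graph $E\subseteq I\times J$ without isolated vertices, and nonempty polytopes $A_i$ ($i\in I$) and $B_j$ ($j\in J$), such that

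$$B_j\sqsubseteq\operatorname{int}A_i\quad\text{for all }(i,j)\in E.$$

Put $J_i:=\{j:(i,j)\in E\}$. The diagram is *$\kappa$-consistent* if there are vectors $f_j\in\mathbb R^d$ such that

$$\bigcup_{j\in J_i}(B_j+f_j)\sqsubseteq\kappa A_i\quad\text{for all }i\in I.$$

We use the projections

$$P_0y:=(y_1+\dots+y_d)e_1,\qquad P_ky:=y_ke_k\quad(1\le k\le d).$$

Each $P_k$ is upper triangular, satisfies $\ell_k\circ P_k=\ell_k$, and maps $\Delta$ onto an edge of $\Delta$.

We also use the amenability of solvable groups in Følner's form [3, 11]. If $\Gamma$ is solvable, $g_0,\dots,g_d\in\Gamma$ and $\varepsilon>0$, then some nonempty finite set $I\subseteq\Gamma$ satisfies

$$\#(Ig_k\,\triangle\,I)\le\varepsilon\,\#I\quad(0\le k\le d).\tag{4.2}$$

**Proposition 4.2.** *For every $0<\kappa<d$, there is a diagram in $\mathbb R^d$ that is not $\kappa$-consistent.*

*Proof.* Fix $\theta\in(\kappa/d,1)$. The segment $-\theta P_k\Delta$ has a translate in $\operatorname{int}\Delta$. Hence, for a sufficiently small fixed $\eta>0$, the matrices

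$$g_k:=-\theta P_k+\eta(\mathrm{Id}-P_k)\quad(0\le k\le d)$$

satisfy

$$g_k\Delta\sqsubseteq\operatorname{int}\Delta,\qquad \ell_k\circ g_k=-\theta\ell_k.\tag{4.3}$$

They are invertible and upper triangular, so they generate a solvable group $\Gamma$.

Given $\varepsilon>0$, take $I$ as in (4.2). Let $J$ consist of a copy of $\bigcup_kIg_k$ and one further vertex $*$. Join each $\gamma\in I$ to $*$ and to $\gamma g_0,\dots,\gamma g_d$. Put

$$A_\gamma:=\gamma\Delta,\qquad B_\delta:=\delta\Delta\quad(\delta\neq*),\qquad B_*:=\{0\}.$$

By (4.3), this is a diagram.

Suppose that it is $\kappa$-consistent. After a common translation, $f_*=0$. Define $b(\delta):=\delta^{-1}f_\delta$ for $\delta\in\bigcup_kIg_k$, and $b:=0$ elsewhere on $\Gamma$. Applying $\gamma^{-1}$ to the condition at $\gamma\in I$ gives

$$U_\gamma:=\{0\}\cup\bigcup_{k=0}^dg_k\big(\Delta+b(\gamma g_k)\big)\sqsubseteq\kappa\Delta .$$

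Both $0$ and $g_kb(\gamma g_k)$ lie in $U_\gamma$, so $|b(\gamma g_k)|\le\kappa\|g_k^{-1}\|\operatorname{diam}\Delta$. Thus all the functions $\ell_k\circ b$ are bounded in absolute value by a constant $M$ that does not depend on $\varepsilon$.

In (2.4), we estimate the $k$th supremum from below on the $k$th simplex of $U_\gamma$. By (4.3),

$$\kappa\ge\theta\sum_{k=0}^d\Big(\max_\Delta\ell_k+\ell_k(b(\gamma g_k))\Big)=\theta d+\theta\sum_{k=0}^d\ell_k(b(\gamma g_k)).$$

Now average over $\gamma\in I$. By (4.2), the averages of $\ell_k(b(\gamma g_k))$ and $\ell_k(b(\gamma))$ differ by at most $M\varepsilon$. Since $\sum_k\ell_k=0$, we obtain

$$\kappa\ge\theta d-\theta(d+1)M\varepsilon.$$

This is false for small $\varepsilon$. $\square$

To place a diagram inside a map, we intersect moving homothetic copies of polytopes. The hypothesis of the next lemma ensures that, in each direction, all copies but one have room to spare. The remaining copy dictates the translation.

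**Lemma 4.1.** *Let $S\subseteq\mathbb R^n$ be compact and convex. Let $\rho_1,\dots,\rho_N$ be nonnegative on $S$, where each $\rho_m$ is an affine function minus a positive semidefinite quadratic form $q_m$. Assume that $q_m+q_{m'}$ is positive definite whenever $m\ne m'$.*

*Let $A_1,\dots,A_N\subseteq\mathbb R^d$ be polytopes with nonempty interior. Let $Z\subseteq S$ be finite and nonempty, and let $B_z$ $(z\in Z)$ be nonempty polytopes with $B_z\sqsubseteq\operatorname{int}A_m$ whenever $\rho_m(z)=0$.*

*Then there is a continuous polytope-valued map $F:S\rightrightarrows\mathbb R^d$ with quadratic drift such that*

$$B_z\sqsubseteq F(z)\ \text{ for } z\in Z,\qquad F(x)\sqsubseteq A_m\ \text{ whenever }\rho_m(x)=0.\tag{4.4}$$

*Proof.* After translations, every $B_z$ contains $0$, and every $A_m$ contains the ball of some radius $r>0$ about $0$. If $\rho_m(z)=0$, choose $a_{mz}$ with $B_z\subseteq a_{mz}+\operatorname{int}A_m$. Otherwise, put $a_{mz}:=0$. In both cases, $-a_{mz}\in\operatorname{int}A_m$.

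Take a smooth partition of unity $(\chi_z)_{z\in Z}$ on $\mathbb R^n$ with $\chi_z(z)=1$, and put $a_m:=\sum_z\chi_za_{mz}$. For $K>0$, define

$$F_m(x):=a_m(x)+(1+K\rho_m(x))A_m,\qquad F(x):=\bigcap_{m=1}^NF_m(x).$$

Then (4.4) holds for all large $K$.

Since $-a_m(x)\in\operatorname{int}A_m$, each $F_m(x)$ contains $0$ in its interior. So $F(x)$ is a polytope given by inequalities with fixed normals and positive continuous right-hand sides. Given $x$ and $\varepsilon\in(0,1)$, it follows that $(1-\varepsilon)F(x)\subseteq F(x')\subseteq(1+\varepsilon)F(x)$ for $x'$ near $x$. Thus $F$ is continuous.

It remains to check the drift. There are $L,\mu>0$, independent of $K$, such that the vectors $\delta_m:=a_m(\bar x)-\overline{a_m}$ and the forms $q_m$ satisfy

$$|\delta_m|\le L\tau|\xi|^2,\qquad q_m(\xi)+q_{m'}(\xi)\ge2\mu|\xi|^2\quad(m\ne m').$$

Take $K\ge2L/(\mu r)$. By (2.1) and the convexity of $A_m$,

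$$F_m(\bar x)=\overline{F_m}+\delta_m+K\tau q_m(\xi)A_m.$$

Let $m_0$ minimize $q_m(\xi)$, and put $v:=\delta_{m_0}$. For $m\ne m_0$, we have $q_m(\xi)\ge\mu|\xi|^2$, so

$$|v-\delta_m|\le2L\tau|\xi|^2\le rK\tau q_m(\xi).$$

Hence $v-\delta_m\in K\tau q_m(\xi)A_m$. This also holds for $m=m_0$. Therefore $\overline F+v\subseteq\overline{F_m}+v\subseteq F_m(\bar x)$ for every $m$, that is, $\overline F+v\subseteq F(\bar x)$. $\square$

Two constraints already give distortion of order $d$ on a four-dimensional domain.

**Example 4.1.** Let $S:=\{(x',x'')\in\mathbb C^2:|x'|\le1,\ |x''|\le1\}$, and put

$$\rho_1:=1-|x'|^2,\qquad\rho_2:=1-|x''|^2,\qquad A_1:=\Delta,\qquad A_2:=-\Delta.$$

Let $\zeta$ be a primitive root of unity of order $2d+2$. Let $\omega$ be uniform on the powers of $\zeta$, and let $\sigma$ be an independent uniform sign. Denote by $\alpha_1$, $\alpha_2$ and $\beta_k$ the laws of $(\omega,0)$, $(0,\omega)$ and $(\omega,\sigma\zeta^k\omega)$, where $0\le k\le d$. The $\beta_k$ have disjoint supports. Conditioning on one coordinate shows that $\alpha_1\lhd\beta_k$ and $\alpha_2\lhd\beta_k$.

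Fix $\theta\in(0,1)$, put $B_z:=\theta P_k\Delta$ for $z\in\operatorname{supp}\beta_k$, and take $F$ from Lemma 4.1. Suppose that $G$ has convex graph and satisfies (2.2). By Lemma 2.2 and (4.4), the set $U:=\bigcup_kG(\beta_k)$ satisfies $U\sqsubseteq\kappa\Delta$, $U\sqsubseteq-\kappa\Delta$, and $w_k(U)\ge\theta$ for every $k$. So (2.5) gives $\kappa(F)\ge\theta(d+1)/2$.

One more dimension accommodates every diagram. Let $\mathcal D$ be the set of real symmetric positive semidefinite $3\times3$ matrices of trace one. It is compact and convex, and we identify its affine hull with $\mathbb R^5$. We exploit the classical fact that lines in $\mathbb R^3$ correspond to extreme points of $\mathcal D$, and planes to two-dimensional faces.

**Proposition 4.3.** *For every diagram in $\mathbb R^d$, there is a continuous polytope-valued map $F:\mathcal D\rightrightarrows\mathbb R^d$ with quadratic drift and the following property: if some $G$ with convex graph satisfies (2.2), then the diagram is $\kappa$-consistent.*

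*Proof.* **Step 1: encoding the graph.** For $h\in\{0,1\}^E$, call $j\in J$ *odd* if $\sum_{i:(i,j)\in E}h_{ij}$ is odd. Let $\mathcal H_j$ be the set of all $h$ for which $j$ is the only odd vertex of $J$. Call $h_i:=(h_{ij})_{j\in J_i}$ the $i$th *block* of $h$. We need two facts.

(A) If $j\in J_i$ and $h$ is uniform on $\mathcal H_j$, then the joint law of the blocks other than the $i$th does not depend on $j$. Indeed, flipping the bit $h_{ij}$ maps $\mathcal H_j$ bijectively onto the set of all $h$ with no odd vertex. In particular, $\mathcal H_j\neq\emptyset$.

(B) If $j\in J_i$, and $h\in\mathcal H_j$ and $h'\in\mathcal H_{j'}$ agree outside the $i$th block, then $j'\in J_i$. Indeed, a vertex outside $J_i$ has the same parity for $h$ and $h'$, and it is not odd for $h$.

For $a>0$, let $\lambda_a$ give mass $1/(1+a^2)$ to $a$ and mass $a^2/(1+a^2)$ to $-1/a$. These measures have mean $0$ and second moment $1$, and their supports are pairwise disjoint.

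For each $i$, assign distinct measures of this kind to the possible values of the block $h_i$. Let $T_i$ be the union of their supports, and put $T:=\prod_{i\in I}T_i$. Every $s\in T$ determines an element $h(s)\in\{0,1\}^E$, whose $i$th block depends only on $s_i$.

Define a probability $\mathbb P_j$ on $T$ as follows. Choose $h$ uniformly from $\mathcal H_j$, and then choose the $s_i$ independently from the measures assigned to the blocks $h_i$. The $\mathbb P_j$ have disjoint supports. Writing $s_{-i}:=(s_{i'})_{i'\ne i}$, we have

$$\mathbb E_{\mathbb P_j}[s_i\mid s_{-i}]=0,\qquad\mathbb E_{\mathbb P_j}[s_i^2\mid s_{-i}]=1,\tag{4.5}$$

because these identities hold when we condition on $h$ as well. By (A), the law of $s_{-i}$ under $\mathbb P_j$ is the same for all $j\in J_i$.

**Step 2: vectors and planes.** Choose nonzero, pairwise nonparallel vectors $u_i\in\mathbb R^2$ $(i\in I)$ such that

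$$\sum_{i'\ne i}(s_{i'}-s'_{i'})\det(u_{i'},u_i)\ne0$$

whenever $i\in I$, $s,s'\in T$ and $s_{-i}\ne s'_{-i}$. This is possible because we only have to avoid the zeros of finitely many nonzero polynomials.

Identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}\subseteq\mathbb R^3$, and put

$$p(s):=e_3+\sum_{i\in I}s_iu_i,\qquad p_i(s):=p(s)-s_iu_i,\qquad\Pi_i(s):=\operatorname{span}\{p_i(s),u_i\}.$$

Comparing third coordinates shows that $p(s')\in\Pi_i(s)$ exactly when $p(s')-p_i(s)\in\mathbb Ru_i$. Hence

$$p(s')\in\Pi_i(s)\iff s'_{-i}=s_{-i}.\tag{4.6}$$

In particular, distinct $s$ give nonparallel vectors $p(s)$. Also, the plane $\Pi_i(s)$ determines $i$, because it meets $\mathbb R^2$ in $\mathbb Ru_i$.

**Step 3: measures on $\mathcal D$.** Put

$$V(s):=p(s)p(s)^{\top},\qquad V_i(s):=p_i(s)p_i(s)^{\top}+u_iu_i^{\top}.$$

By (4.5), $\mathbb E_{\mathbb P_j}[V\mid s_{-i}]=V_i$, and

$$\mathbb E_{\mathbb P_j}\operatorname{tr}V=1+\sum_i|u_i|^2=:\Lambda .$$

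Let $\mathbb Q_j$ be the probability with density $\operatorname{tr}V/\Lambda$ with respect to $\mathbb P_j$. The matrices $z:=V/\operatorname{tr}V$ and $z_i:=V_i/\operatorname{tr}V_i$ lie in $\mathcal D$, and

$$\mathbb E_{\mathbb Q_j}[z\mid s_{-i}]=\frac{\mathbb E_{\mathbb P_j}[V\mid s_{-i}]}{\mathbb E_{\mathbb P_j}[\operatorname{tr}V\mid s_{-i}]}=z_i.$$

The law of $s_{-i}$ under $\mathbb Q_j$ has density $\operatorname{tr}V_i/\Lambda$ with respect to its law under $\mathbb P_j$. It is therefore the same for all $j\in J_i$.

Since $z_i$ depends only on $s_{-i}$, we may define $\alpha_i$ as the law of $z_i$ under $\mathbb Q_j$ for any $j\in J_i$. Let $\beta_j$ be the law of $z$ under $\mathbb Q_j$. Then

$$\alpha_i\lhd\beta_j\quad\text{for all }(i,j)\in E.\tag{4.7}$$

The map $s\mapsto z(s)$ is injective, so the $\beta_j$ have disjoint supports.

**Step 4: the map.** Let $\mathcal P$ be the finite set of planes $\Pi_i(s)$ with $s\in\operatorname{supp}\mathbb P_j$ for some $j\in J_i$. For $\Pi=\Pi_i(s)\in\mathcal P$, choose a unit normal $\nu$, and put

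$$A_\Pi:=A_i,\qquad\rho_\Pi(x):=2\nu^{\top}x\nu-|x\nu|^2.$$

For $x\in\mathcal D$, the matrix $x-x^2$ is positive semidefinite, so

$$\nu^{\top}x\nu\le\rho_\Pi(x)\le2\nu^{\top}x\nu.$$

Thus $\rho_\Pi\ge0$ on $\mathcal D$, and $\rho_\Pi(x)=0$ exactly when the range of $x$ lies in $\Pi$.

The corresponding quadratic form on traceless symmetric matrices is $q_\Pi(\xi)=|\xi\nu|^2$. If $q_\Pi(\xi)=q_{\Pi'}(\xi)=0$ for distinct planes, then $\xi$ has rank at most one. Being symmetric and traceless, it is zero. So $q_\Pi+q_{\Pi'}$ is positive definite.

Let $Z:=\bigcup_j\operatorname{supp}\beta_j$, and assign the polytope $B_j$ to every point of $\operatorname{supp}\beta_j$. Suppose that $\rho_\Pi(z(s'))=0$, where $s'\in\operatorname{supp}\mathbb P_{j'}$ and $\Pi=\Pi_i(s)$ with $s\in\operatorname{supp}\mathbb P_j$, $j\in J_i$. By (4.6), $h(s)$ and $h(s')$ agree outside the $i$th block. By (B), $j'\in J_i$, and so $B_{j'}\sqsubseteq\operatorname{int}A_\Pi$.

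Lemma 4.1 now applies and gives a map $F$. Since the range of $z_i(s)$ is $\Pi_i(s)$, we obtain

$$B_j\sqsubseteq F(x)\ \text{ on }\operatorname{supp}\beta_j,\qquad F(x)\sqsubseteq A_i\ \text{ on }\operatorname{supp}\alpha_i.\tag{4.8}$$

**Step 5: consistency.** Let $G$ have convex graph and satisfy (2.2). Averaging (4.8) gives $B_j\sqsubseteq G(\beta_j)$ and $G(\alpha_i)\sqsubseteq\kappa A_i$. Choose $f_j$ with $B_j+f_j\subseteq G(\beta_j)$. By (4.7) and Lemma 2.2,

$$\bigcup_{j\in J_i}(B_j+f_j)\subseteq G(\alpha_i)\sqsubseteq\kappa A_i\quad\text{for all }i\in I.\qquad\square$$

We can now prove the main result.

**Theorem 4.1.** *Let $C\subseteq\mathbb R^d$ be a closed convex pointed cone with nonempty interior. Every compact-valued $ml$-type $C$-convex map into $\mathbb R^d$ has distortion at most $d$. For every $\kappa<d$, there is a continuous polytope-valued map $F:\mathcal D\rightrightarrows\mathbb R^d$ that is both $ml$-type $C$-convex and strictly $ml$-type $C$-convex and has $\kappa(F)\ge\kappa$. In particular, $\kappa_C(n,d)=d$ for all $n\ge5$.*

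*Proof.* The first assertion is Proposition 4.1. For the second, a constant map suffices if $\kappa\le1$. So let $1<\kappa<d$, and apply Proposition 4.3 to the diagram of Proposition 4.2. For the resulting map, (2.2) cannot hold with the factor $\kappa$. Since the values are convex, it cannot hold with a smaller factor either. Lemma 2.1 supplies the two convexity properties, and by (2.3) it does not change the distortion. $\square$

The other lines of (1.1) follow from Propositions 3.1 and 4.1, together with Examples 3.1 and 4.1 and Lemma 2.1.

**Corollary 4.1.** *Let $Y$ be an infinite-dimensional Banach space. There is a continuous compact-valued map $F:\mathcal D\rightrightarrows Y$ that is both $ml$-type $C$-convex and strictly $ml$-type $C$-convex and has $\kappa(F)=\infty$.*

*Proof.* Divide an infinite biorthogonal sequence of $Y$ into blocks of lengths $2,3,\dots$. This gives continuous linear maps $\iota_d:\mathbb R^d\to Y$ and $R_d:Y\to\mathbb R^d$ with $R_d\iota_d=\mathrm{Id}$ and $R_d\iota_{d'}=0$ for $d\ne d'$.

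By Propositions 4.2 and 4.3, there are continuous polytope-valued maps $F_d:\mathcal D\rightrightarrows\mathbb R^d$ with $\kappa(F_d)\ge d-1$ that have quadratic drift, say with constants $L_d$. Let $M_d$ bound the norms of all points of $F_d(x)$ for $x\in\mathcal D$. Choose $\varepsilon_d>0$ with $\varepsilon_d\|\iota_d\|(L_d+M_d)\le2^{-d}$, and put

$$F_\infty(x):=\Big\{\sum_{d\ge2}\varepsilon_d\iota_dy_d:\ y_d\in F_d(x)\Big\}.$$

The series converge uniformly, so $F_\infty$ is continuous with compact values. Summing the drift vectors shows that it has quadratic drift. Since $R_d\circ F_\infty=\varepsilon_dF_d$, (2.3) gives $\kappa(F_\infty)\ge d-1$ for every $d$. It remains to apply Lemma 2.1. $\square$

## 5. APPLICATION TO MONOTONE OPERATORS ON CONVEX SETS

The difference body turns inclusions up to translation into actual inclusions: $B\sqsubseteq A$ implies $B-B\subseteq A-A$. In particular, it turns $ml$-comparisons into inclusions. We show that, in the worst case, no operator with this property preserves shapes more accurately.

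Let $\mathcal K^d$ be the family of nonempty compact convex subsets of $\mathbb R^d$.

**Theorem 5.1.** *Let $\Phi:\mathcal K^d\to\mathcal K^d$ and $\kappa>0$. Assume that, for all $A,B\in\mathcal K^d$ and $y\in\mathbb R^d$,*

(a) *$\Phi(A+y)=\Phi(A)$;*

(b) *$B\subseteq A$ implies $\Phi(B)\subseteq\Phi(A)$;*

(c) *$A\sqsubseteq\Phi(A)\sqsubseteq\kappa A$.*

*Then $\kappa\ge d$. The value $\kappa=d$ is attained by $\Phi(A)=\frac d{d+1}(A-A)$.*

*Proof.* Given a diagram, use (c) to choose $f_j$ with $B_j+f_j\subseteq\Phi(B_j)$. By (a) and (b), $\Phi(B_j)\subseteq\Phi(A_i)$ for $(i,j)\in E$. By (c), $\Phi(A_i)\sqsubseteq\kappa A_i$. So every diagram is $\kappa$-consistent, and Proposition 4.2 gives $\kappa\ge d$. The last assertion follows from (4.1). $\square$

## 6. CONCLUSIONS

For compact-valued maps on a bounded convex domain, $ml$-type convexity reduces to a $C$-convex translation of a convex graph exactly when the domain or the image space has dimension at most one. For maps into $\mathbb R^d$, with arbitrary translations allowed, the worst distortion is exactly $d$ once five-dimensional domains are admitted. For $d\ge2$, we have not determined $\kappa_C(n,d)$ when $n\in\{2,3,4\}$. It grows linearly in $d$ for $n=4$, and we do not know whether it is bounded in $d$ for $n=2$ or $n=3$.

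## REFERENCES

[1] J. Abardia, E. Saorín Gómez, The role of the Rogers–Shephard inequality in the characterization of the difference body, arXiv:1602.00967.

[2] J. Abardia-Evéquoz, A. Colesanti, E. Saorín Gómez, Minkowski additive operators under volume constraints, arXiv:1702.04237.

[3] E. Følner, On groups with full Banach mean value, Math. Scand. 3 (1955), 243-254.

[4] R.J. Gardner, D. Hug, W. Weil, Operations between sets in geometry, J. Eur. Math. Soc. 15 (2013), 2297-2352.

[5] M. Kapoor, W. Ahmad, P.K. Sharma, Path connectedness of solution sets for partially ordered set optimization problems, J. Nonlinear Var. Anal. 8 (2024), 973-986.

[6] E. Karaman, M. Soyertem, İ.A. Güvenç, D. Tozkan, M. Küçük, Y. Küçük, Partial order relations on family of sets and scalarizations for set optimization, Positivity, 22 (2018), 783-802.

[7] Khushboo, C.S. Lalitha, Scalarizations for a set optimization problem using generalized oriented distance function, Positivity, 23 (2019), 1195-1213.

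[8] D. Kuroiwa, Some criteria in set-valued optimization, Sūrikaisekikenkyūsho Kōkyūroku, 985 (1997), 171-176.

[9] D. Kuroiwa, T. Tanaka, T.X.D. Ha, On cone convexity of set-valued maps, Nonlinear Anal. 30 (1997), 1487-1496.

[10] A. Müller, M. Scarsini, Stochastic order relations and lattices of probability measures, SIAM J. Optim. 16 (2006), 1024-1043.

[11] A.L.T. Paterson, Amenability, American Mathematical Society, Providence, 1988.

[12] R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, second edition, Cambridge University Press, Cambridge, 2014.

[13] P.K. Sharma, Khushboo, Some topological properties of solution sets in partially ordered set optimization, J. Appl. Numer. Optim. 5 (2023), 163-180.
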